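# Learning a Vector in $r$ Rounds Takes $r(2m)^{1/r}$ Continuous Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptivity changes the cost of learning from nonlinear features. A vector in $\mathbb R^m$ can be recovered to any accuracy from about $\log_2 m$ continuous measurements chosen one at a time, whereas $m$ are needed if all are chosen in advance. We determine what happens in between. For every fixed $r\ge2$, the optimal number of measurements with $r$ rounds of adaptivity is $(1+o(1))\,r(2m)^{1/r}$. The key step is to show that $N$ continuous autoencoders of latent dimension $k$ can jointly reconstruct a cube of dimension $(\frac12+o(1))Nk$, and no more, as $N,k\to\infty$. Dimension counting and antipodal arguments miss the factor $\frac12$. We obtain it from Steenrod squares on real flag manifolds.

As applications, we find the asymptotically optimal number of autoencoders for every compact data manifold. We also answer a question of Krieg, Novak and Ullrich by computing exactly how many analytic, convex or homogeneous measurements are needed to learn a vector.

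## 1. Introduction

Learning systems compress their inputs through continuous feature maps, and the least number of features that permits reconstruction is a basic benchmark for encoder–decoder models [3]. For vectors in $\mathbb R^m$ and features fixed in advance, this number is $m$, by the Borsuk–Ulam theorem. Krieg, Novak and Ullrich [8] discovered that it falls to at most $\lceil\log_2m\rceil+1$ if each feature may depend on the values already seen. Ullrich [15] has since proved a logarithmic lower bound. To our knowledge, the intermediate regime, in which the learner revises its features only a few times, has remained open. So has the problem, posed in [8, Section 3], of finding the complexity when the features must be homogeneous, convex or analytic.

We settle both questions, the first to leading order and the second exactly. An adaptive learner turns out to be equivalent to a mixture of autoencoders, in which the early rounds select an expert and the last round evaluates its encoder. Our main result is that, in a large mixture of wide experts, each latent coordinate accounts for only half a dimension of the data. This holds for data as simple as a cube.

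### 1.1. Problem Formulation

Let $|\cdot|$ be the Euclidean norm. An *$r$-round protocol* interacts with an unknown $x\in\mathbb R^m$. In round $t$ it chooses an integer $k_t\ge0$ and a continuous map $\lambda_t:\mathbb R^m\to\mathbb R^{k_t}$, and it observes $y_t=\lambda_t(x)$. This counts as $k_t$ measurements. The choices may depend arbitrarily on $y_1,\dots,y_{t-1}$, and the output $\Phi(y_1,\dots,y_r)\in\mathbb R^m$ is an arbitrary function of the observations.

The protocol is *$\varepsilon$-accurate* on $K\subseteq\mathbb R^m$ if
$$|\Phi(y_1,\dots,y_r)-x|<\varepsilon\qquad\text{for all }x\in K.$$
Let $n_r(m)$ be the least $n$ such that, for every $\varepsilon>0$, some $r$-round protocol is $\varepsilon$-accurate on $\mathbb R^m$ and always takes at most $n$ measurements. Let $n_r^{\rm fix}(m)$ be the same quantity when a single *schedule* $(k_1,\dots,k_r)$, with $k_r\ge1$, is fixed beforehand.

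### 1.2. Outline

Section 2 relates protocols to mixtures of autoencoders. Section 3 states the main results, and Section 4 treats restricted measurements. Section 5 discusses earlier work. All proofs are in Appendix A, and the optimal protocol is in Appendix B.

## 2. Learning Vectors with Mixtures of Autoencoders

We first replace protocols, which may behave discontinuously between rounds, by a continuous model.

### 2.1. Structure of the $r$-Round Problem

**Definition 1 (Mixture of Autoencoders).** An *$(N,k)$-mixture* consists of continuous maps $E_j:\mathbb R^m\to\mathbb R^k$ and $D_j:\mathbb R^k\to\mathbb R^m$, for $j=1,\dots,N$. It is *$\varepsilon$-accurate* on $K$ if $\min_j|D_j(E_j(x))-x|<\varepsilon$ for all $x\in K$.

**Proposition 1 (Representation of Protocols).** Let $K\subset\mathbb R^m$ be compact and let $\varepsilon>0$. Given a schedule $(k_1,\dots,k_r)$, put
$$N=\prod_{t<r}(k_t+1).\tag{2.1}$$
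Some protocol with this schedule is $\varepsilon$-accurate on $K$ if and only if some $(N,k_r)$-mixture is.

### 2.2. The Capacity of a Mixture

**Definition 2 (Capacity).** The *capacity* $M(N,k)$ is the supremum of all $m$ such that $[0,1]^m$ has an $\varepsilon$-accurate $(N,k)$-mixture for every $\varepsilon>0$.

Dimension theory [1, 5] gives $M(N,k)<N(k+1)$, while a batched form of the algorithm in [8] reaches about $Nk/2$. Searching for a confusable antipodal pair cannot close this gap. Indeed, the $N$ projections onto blocks of $k$ coordinates reconstruct every unit vector in $\mathbb R^{Nk}$ with error less than $1$, so the corresponding protocol never confuses $x$ with $-x$.

## 3. Optimal Learning in Few Rounds

The smaller of the two estimates is the correct one. Write $\alpha(b)$ for the number of ones in the binary expansion of $b$.

**Theorem 1 (Capacity of Mixtures).** Let $N,k\ge1$.

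1. We have $N\lceil k/2\rceil\le M(N,k)\le Nk$.
2. If $b\ge1$ is an integer, $\mu\in\{1,2,4,\dots\}$ and $k\le\mu(2b-\alpha(b))$, then
$$M(N,k)<\mu b\,(\sqrt N+3\sqrt b)^2.$$
3. For an absolute constant $C$,
$$M(N,k)\le\frac{Nk}{2}\Big(1+C\frac{\log 2k}{k}+C\frac{\log 2N}{N^{1/3}}\Big).$$

In particular, $M(N,k)=N(k+1)/2+O_k(\sqrt N)$ whenever $k+1$ is a power of two.

**Theorem 2 (Rounds versus Measurements).** For every fixed $r\ge2$, as $m\to\infty$,
$$n_r(m)=(1+o(1))\,r\,(2m)^{1/r}.$$
For fixed schedules, more precisely,
$$n_r^{\rm fix}(m)=r\,(2m)^{1/r}+O_r(m^{\beta_r}\log m),$$
where $\beta_2=\frac13$, $\beta_3=\frac19$, and $\beta_r=0$ for $r\ge4$. The lower bounds hold even if $x$ is known to lie in $[0,1]^m$.

Every manifold contains a cube, so no choice of data manifold avoids the factor $2$.

**Corollary 1 (Experts for an Arbitrary Manifold).** Let $\mathcal M$ be a compact $m$-dimensional topological manifold in a Euclidean space. The least $N$ for which $\mathcal M$ has $\varepsilon$-accurate $(N,k)$-mixtures for all $\varepsilon>0$ is $(2+o(1))\,m/k$, as $k\to\infty$ and $m/k\to\infty$. The $o(1)$ term is uniform in $\mathcal M$.

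*Proof.* The three results are proved in Appendices A.2 and A.3. ∎

## 4. An Illustration: Analytic, Convex and Homogeneous Measurements

We now turn to the question in [8, Section 3]. Measurements are taken one at a time and must belong to a prescribed class of continuous functions. Convex measurements include input-convex networks, and positively homogeneous ones include ReLU networks without biases.

**Theorem 3 (Restricted Measurements).** For $m\ge2$, the least number of adaptive measurements that recovers every $x\in\mathbb R^m$ to any prescribed accuracy is as follows.

| Class | Number of measurements |
|---|---|
| Real-analytic | $\lceil\log_2m\rceil+1$ |
| Convex | $\lceil\log_2(m-1)\rceil+2$ |
| Positively homogeneous: $\lambda(cx)=c\lambda(x)$ for $c\ge0$ | $\lceil\log_2(m-1)\rceil+2$ |
| Homogeneous: $\lambda(cx)=c\lambda(x)$ for $c\in\mathbb R$ | $m$ |

Moreover, Theorem 2 holds unchanged for real-analytic measurements and for convex measurements.

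*Proof.* See Appendix A.4. ∎

## 5. Related Work

Our results connect three lines of research.

### 5.1. Adaptive Continuous Information

The model is from [8] and is surveyed in [9, Section 10]. Our protocol is a smooth, batched version of the colouring algorithm in [8]. It includes the device, credited there to Dolbeault, that recovers one coordinate for free. Ullrich's lower bound [15] is an adaptive Borsuk–Ulam theorem, and [17] records related antipodal arguments of Colbrook and Sadeghi. Noisy measurements behave differently and are studied in [7, 17].

### 5.2. Autoencoders with Several Charts

Manifold widths [3] describe what a single continuous autoencoder can do. Chart autoencoders [12, 13] use several, each with latent dimension comparable to that of the data, in order to handle global topology. In our regime each latent space is much smaller than the data dimension, and the obstruction is already present locally.

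### 5.3. Topological Obstructions

The covering argument in Proposition 1 follows Gromov's inequality for the Urysohn width of fibres [5]; see [1, Theorem 2.1]. That inequality is sharp [1, Theorem 2.2], so a finer invariant is needed here. We combine Thom's embedding obstruction [14], reproved as Lemma 3, with the classical cup-length argument for Lusternik–Schnirelmann category. Fadell and Husseini [4] used Steenrod operations to strengthen cup-length bounds in a different way. Our contribution is to find manifolds of small relative codimension on which long products of Thom's obstruction classes survive, and to apply them to adaptive learning.

## 6. Conclusion

We determined, to leading order, the cost of learning a vector in any fixed number of rounds. We also found the exact cost for analytic, convex and homogeneous measurements. The results concern exact measurements and make no claim about computation. The exact value of $M(N,k)$ remains open in general. For example, our bounds do not determine the leading constant of $M(N,2)$ or of $M(2,k)$.

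## Appendix A. Proofs

### A.1. Proofs of Auxiliary Results

**Lemma 1.** Let $q\ge0$ and $\eta>0$. For $a=0,\dots,q$ and $u\in\mathbb R^q$, put
$$\tau_a(u)=\prod_{l=1}^q\sin^2\Big(\pi\Big(\frac{u_l}{\eta}-\frac a{q+1}\Big)\Big).$$
There is $\theta>0$ such that the average of $\tau_0,\dots,\tau_q$ is at least $\theta$ everywhere. Hence the sets $F_a=\{\tau_a\ge\theta\}$ cover $\mathbb R^q$. Each $F_a$ is the disjoint union of the *pieces* $C_a+\eta v$, $v\in\mathbb Z^q$, where $C_a$ is a compact subset of an open cube $Q_a$ of side $\eta$.

*Proof.* Each coordinate $u_l$ makes at most one of the $q+1$ functions vanish. Their average is therefore positive, continuous and periodic, so it has a positive minimum $\theta$. Also, $\tau_a$ is $\eta\mathbb Z^q$-periodic and vanishes on the walls of a cubical grid of side $\eta$. ∎

*Proof of Proposition 1.* Suppose that a mixture is given. The protocol maintains a set of experts that contains one with error below $\varepsilon$ at $x$. In round $t<r$ it splits this set into $k_t+1$ equal parts and measures $\min_j|D_j(E_j(x))-x|$ over each of the first $k_t$ parts. It keeps a part with value below $\varepsilon$, or the last part if there is none. After $r-1$ rounds one expert $j$ remains. The protocol measures $E_j(x)$ and applies $D_j$.

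For the converse, we induct on $r$, for all compact $K$ at once. Let $\lambda=\lambda_1$ and $q=k_1$.

Let $r=1$. For each $y\in\mathbb R^q$, the set
$$V_y=\mathbb R^q\setminus\lambda\big(\{x\in K:|x-\Phi(y)|\ge\varepsilon\}\big)$$
is open and contains $y$. Take a partition of unity $(\varphi_y)$ subordinate to $(V_y)$, and put $D=\sum_y\varphi_y\,\Phi(y)$. For $x\in K$, the point $D(\lambda(x))$ is a convex combination of points at distance less than $\varepsilon$ from $x$. Thus $(\lambda,D)$ is the required autoencoder.

Let $r>1$. For $y\in\lambda(K)$, the later rounds are $\varepsilon$-accurate on the fibre $K\cap\lambda^{-1}(y)$. By induction, so is some $(N/(q+1),k_r)$-mixture $(E_{y,j},D_{y,j})_j$. The set $O_y$ on which this mixture has error below $\varepsilon$ is open. Hence $V_y=\mathbb R^q\setminus\lambda(K\setminus O_y)$ is an open neighbourhood of $y$.

Apply Lemma 1 with pieces smaller than a Lebesgue number of the cover $(V_y)$ of $\lambda(K)$. Finitely many pieces $P$ meet $\lambda(K)$. For each of them, $K_P=K\cap\lambda^{-1}(P)$ lies in some $O_{y(P)}$.

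Fix $a$ and $j$. As $P$ runs over these pieces of $F_a$, the sets $K_P$ are compact and disjoint. Choose vectors $c_P$ so that the sets $E_{y(P),j}(K_P)+c_P$ are disjoint too. Define $E=E_{y(P),j}+c_P$ on $K_P$, and $D=D_{y(P),j}(\cdot-c_P)$ on $E(K_P)$. Extend both maps by Tietze's theorem. The $N$ pairs obtained as $(a,j)$ varies form an $\varepsilon$-accurate mixture on $K$. ∎

### A.2. Proof of Theorem 1

The proof has four steps. The first gives the construction, and the others give the obstruction.

#### Step 1 - A Batched Protocol

**Lemma 2.** Suppose that a schedule satisfies $N\lceil k_r/2\rceil\ge m$, with $N$ as in (2.1). Then it admits protocols of every accuracy on $\mathbb R^m$. Their measurements can be taken smooth and bounded, with bounded second derivatives. Alternatively, they can be taken real-analytic.

*Proof.* Let $g=\lceil k_r/2\rceil$. By restricting to a coordinate subspace, it suffices to treat $m=Ng$. Write $x=(u,w)\in\mathbb R^{m-1}\times\mathbb R$ and apply Lemma 1 with $q=m-1$. Enumerate $\mathbb Z^{m-1}$ as $v_1,v_2,\dots$. Let $\psi_a$ be smooth, compactly supported in $Q_a$, and equal to $1$ on $C_a$. Define
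$$\ell_a(u,w)=(2+\tanh w)\sum_j4^{-j}\psi_a(u-\eta v_j).$$
If $u\in C_a+\eta v_j$, then $\ell_a(x)=4^{-j}(2+\tanh w)$, which lies in $(4^{-j},3\cdot4^{-j})$. These intervals are disjoint. So, when $u\in F_a$, the value $\ell_a(x)$ determines $w$ and the piece containing $u$.

Now run Algorithm 1 in Appendix B. It preserves the property that the average of $\tau_a(u)$ over $a\in J$ is at least $\theta$. In the last round $|J|=g$, so that round takes $2g-1\le k_r$ measurements and identifies an $a$ with $u\in F_a$. The error is at most $\eta\sqrt m$. All the measurements are smooth and bounded, with bounded second derivatives.

The $\tau_a$ are already analytic. By Whitney's theorem [16], a continuous function on $\mathbb R^m$ can be approximated by a real-analytic one within any positive continuous tolerance. We may therefore replace $\ell_a$ by an analytic function that, on $(C_a+\eta v_j)\times\mathbb R$, lies between $4^{-j}(2+\tanh(w-\eta))$ and $4^{-j}(2+\tanh(w+\eta))$. Its value determines $j$ exactly and $w$ to within $\eta$. ∎

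Lemma 2 and Proposition 1, with the schedule $(N-1,k)$, give $M(N,k)\ge N\lceil k/2\rceil$.

#### Step 2 - Classes That No Expert Can Carry

All cohomology is singular, with coefficients in $\mathbb F_2$. We use Poincaré duality and the standard properties of Steenrod squares [6, Sections 3.3 and 4.L].

On the cohomology of a manifold, the total square $\mathrm{Sq}$ is a ring automorphism. Write $T=\sum_iT^i$ for its inverse, where $T^i$ raises degree by $i$. The operation $T$ is natural and multiplicative. For $z$ of degree one, $\mathrm{Sq}\,z=z+z^2$, and therefore
$$Tz=z+z^2+z^4+z^8+\cdots.\tag{A.1}$$

**Lemma 3 (Thom).** Let $U\subseteq\mathbb R^k$ be open, with $k\ge1$, and let $y\in H^d(U)$. If $2i+d\ge k$, then $T^iy=0$.

*Proof.* By Poincaré duality, it suffices to show that $\int(T^iy)z=0$ for every $z\in H_c^{k-d-i}(U)$. Here $\int$ evaluates the degree-$k$ component on the fundamental class.

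Every compactly supported class comes from $H^*(U,U\setminus A)=H^*(\mathbb R^k,\mathbb R^k\setminus A)$ for some compact $A\subset U$. Enlarging $A$ to a ball in $\mathbb R^k$ preserves $\int$, commutes with $\mathrm{Sq}$, and kills all classes of degree less than $k$. Thus $\int\mathrm{Sq}\,v=\int v$ for every compactly supported $v$. It follows that
$$\int(T^iy)z=\int(Ty)z=\int\mathrm{Sq}\big((Ty)z\big)=\int y\,\mathrm{Sq}^iz.$$
We have $\deg z\le i$. If $\deg z<i$, then $\mathrm{Sq}^iz=0$. If $\deg z=i$, then $\mathrm{Sq}^iz=z^2$ is the product of $z$ with its image in $H^i(U)$. That image factors through the zero map $H^i(\mathbb R^k,\mathbb R^k\setminus A)\to H^i(\mathbb R^k)$, so $z^2=0$. ∎

Call a closed manifold $Z$ an *$m$-test manifold* if, for some $c$, the space $Z\times\mathbb R^c$ is homeomorphic to an open set $W\subseteq\mathbb R^m$. This property is preserved when $m$ increases. A product of an $m$-test and an $m'$-test manifold is an $(m+m')$-test manifold.

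We may assume $W\subseteq(0,1)^m$. We identify $Z$ with the image of $Z\times\{0\}$, write $\pi:W\to Z$ for the projection, and put $\varepsilon_Z=\operatorname{dist}(Z,\mathbb R^m\setminus W)>0$. A class $T^iy$ with $y\in H^d(Z)$ and $2i+d\ge k$ will be called a *$k$-obstruction*.

**Lemma 4.** If an $(N,k)$-mixture is $\varepsilon_Z$-accurate on $K\subseteq Z$, then all products of $N$ $k$-obstructions vanish on a common open neighbourhood of $K$ in $Z$. In particular, if some such product is non-zero on an $m$-test manifold, then $M(N,k)<m$.

*Proof.* The open sets $O_j=\{x\in Z:|D_j(E_j(x))-x|<\varepsilon_Z\}$ cover $K$. For $x\in O_j$, the segment from $x$ to $D_j(E_j(x))$ lies in $W$. Applying $\pi$ to it shows that the inclusion $O_j\to Z$ is homotopic to
$$O_j\xrightarrow{\ E_j\ }D_j^{-1}(W)\xrightarrow{\ \pi\circ D_j\ }Z.$$
The middle space is open in $\mathbb R^k$. By Lemma 3, every $k$-obstruction vanishes on $O_j$, so it lifts to $H^*(Z,O_j)$. A product of $N$ of them lifts to $H^*(Z,\bigcup_jO_j)$ and hence vanishes on $\bigcup_jO_j$. ∎

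For a first application, note that $S^k\times\mathbb R$ embeds openly in $\mathbb R\times\mathbb R^k$. By induction, $(S^k)^N\times\mathbb R$ embeds openly in $\mathbb R^{Nk+1}$. The top classes of the $N$ factors are $k$-obstructions, with $i=0$, and their product is non-zero. Thus $M(N,k)\le Nk$, which completes part 1.

#### Step 3 - Long Products on Flag Manifolds

We now use obstructions of degree close to $k/2$. Let $b=h_1+\dots+h_s$ be the binary expansion of $b$, with $h_1>\dots>h_s$ and $s=\alpha(b)$. Every way of writing $b$ as a sum of $s$ powers of two is a rearrangement of this one. For classes $z_1,\dots,z_s$ of degree one, (A.1) therefore gives
$$\delta_b(z_1,\dots,z_s):=T^{b-s}(z_1\cdots z_s)=\det\big(z_i^{h_p}\big)_{i,p=1}^s.\tag{A.2}$$
This class has degree $b$. It is a $k$-obstruction whenever $k\le2b-\alpha(b)$.

**Lemma 5.** For all $N,b\ge1$, there is an $m$-test manifold with $m\le b(\sqrt N+3\sqrt b)^2$ on which some product of $N$ classes of the form $\delta_b$ is non-zero.

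*Proof.* Let $\mathrm{Fl}_n$ be the manifold of complete flags in $\mathbb R^n$. The real symmetric $n\times n$ matrices with distinct eigenvalues form an open set homeomorphic to $\mathrm{Fl}_n\times\mathbb R^n$. So $\mathrm{Fl}_n$ is an $\frac{n(n+1)}2$-test manifold.

By Borel's theorem [2], $H^*(\mathrm{Fl}_n)$ is the quotient of $\mathbb F_2[x_1,\dots,x_n]$, with $\deg x_l=1$, by the elementary symmetric polynomials. It has dimension $n!$. In this ring,
$$\prod_{i\ge l}(1+x_i)^{-1}=\prod_{i<l}(1+x_i).$$
The component of degree $l$ says that the sum of all monomials of degree $l$ in $x_l,\dots,x_n$ is zero. In the lexicographic order with $x_1>\dots>x_n$, this rewrites $x_l^l$ as a sum of smaller monomials.

Call a monomial *standard* if the exponent of each $x_l$ is at most $l-1$. Repeated rewriting expresses every non-standard monomial through smaller standard ones. The $n!$ standard monomials therefore span the ring and form a basis. Consequently, a polynomial whose leading monomial is standard represents a non-zero class.

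Put $q_p=\lceil\sqrt{2N/h_p}\,\rceil+1$ and $n_p=h_pq_p$, and let $Z=\prod_{p=1}^s\mathrm{Fl}_{n_p}$. Denote the generators of the $p$-th factor by $x_{p,l}$, and let variables from earlier factors be larger. By the Künneth formula, the leading-monomial criterion holds on $Z$ as well.

We have
$$\sum_{l=1}^{n_p}\Big\lfloor\frac{l-1}{h_p}\Big\rfloor=\frac{h_pq_p(q_p-1)}2\ge N.$$
So, for each $p$, we can choose variables $z_{p,1},\dots,z_{p,N}$ from the $p$-th factor, using $x_{p,l}$ at most $(l-1)/h_p$ times. By (A.2), the polynomial $\delta_b(z_{1,j},\dots,z_{s,j})$ has leading monomial $\prod_pz_{p,j}^{h_p}$. The product of these polynomials over $j$ has leading monomial $\prod_{j,p}z_{p,j}^{h_p}$, which is standard. The product is thus non-zero in $H^*(Z)$.

Finally, $n_p+1\le\sqrt{2Nh_p}+3h_p$, so
$$\sum_p\frac{n_p(n_p+1)}2\le\sum_ph_p(\sqrt N+3\sqrt b)^2=b(\sqrt N+3\sqrt b)^2.\qquad∎$$

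#### Step 4 - Amplification to Wide Experts

Lemma 5 is efficient when $b$ is much smaller than $N$. To reach wider experts, we take Cartesian powers.

Write the non-zero product in Lemma 5 as $\prod_jT^{b-s}y_j$, with $\deg y_j=s$. Choose $\zeta\in H_{Nb}(Z)$ on which it evaluates to $1$, and define
$$R(\xi_1,\dots,\xi_N)=\sum_{i_1,\dots,i_N\ge0}\Big\langle\prod_jT^{i_j}y_j,\ \zeta\Big\rangle\,\xi_1^{i_1}\cdots\xi_N^{i_N}\in\mathbb F_2[\xi_1,\dots,\xi_N].$$
Pairings between different degrees are zero by convention. Form the same polynomial for $Z^\mu$, using the cross products $y_j^{\times\mu}$ and $\zeta^{\times\mu}$. Since $T$ is multiplicative, the result is $R^\mu$. Since $\mu$ is a power of two,
$$R^\mu=R(\xi_1^\mu,\dots,\xi_N^\mu).$$
The coefficient of $\prod_j\xi_j^{\mu(b-s)}$ is therefore $1$. Hence $\prod_jT^{\mu(b-s)}(y_j^{\times\mu})\ne0$ on $Z^\mu$. Each factor is a $k$-obstruction when $k\le2\mu(b-s)+\mu s=\mu(2b-s)$. Lemma 4, applied to $Z^\mu$, proves part 2.

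For real $\kappa>0$, let $b(\kappa)$ be the least positive integer $b$ with $2b-\alpha(b)\ge\kappa$. From $\alpha(b)\le b$, $\alpha(b-1)\le\log_2b$ and minimality, we get
$$b(\kappa)\le\lceil\kappa\rceil,\qquad 2b(\kappa)\le\kappa+2+\log_2(\kappa+1).\tag{A.3}$$
Let $\mu\ge1$ be the least power of two with $\kappa:=k/\mu\le N^{1/3}$. Then $\kappa\ge\min\{k,N^{1/3}/2\}$ and $b(\kappa)\le2N^{1/3}$. Part 2, with $b=b(\kappa)$, yields
$$M(N,k)<\frac{Nk}2\Big(1+\frac{2+\log_2(\kappa+1)}\kappa\Big)\Big(1+\frac{3\sqrt2}{N^{1/3}}\Big)^2.$$
The first bracket decreases in $\kappa$, so part 3 follows. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

#### Step 1 - Fixed Schedules

Take every $k_t$ equal to $\lceil(2m)^{1/r}\rceil$. Lemma 2 gives
$$n_r(m)\le n_r^{\rm fix}(m)\le r\lceil(2m)^{1/r}\rceil.$$

Conversely, suppose that a schedule of total size $n\le r\lceil(2m)^{1/r}\rceil$ achieves every accuracy on $[0,1]^m$. Put $k=k_r$. Proposition 1 and Theorem 1 give $m\le M(N,k)\le Nk$. Since $k=O_r(m^{1/r})$ and $N=O_r(m^{1-1/r})$, both quantities have exactly these orders. Part 3 of Theorem 1 now gives
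$$2m\le Nk(1+\gamma),\qquad\gamma=O_r\big((m^{-1/r}+m^{-(r-1)/(3r)})\log m\big).$$
By the inequality of arithmetic and geometric means,
$$n+r-1\ge r(Nk)^{1/r}\ge r(2m)^{1/r}(1-\gamma).$$
This proves the formula for $n_r^{\rm fix}$.

It also proves the formula for $n_2$. A two-round protocol with at most $n$ measurements can be padded to the schedule $(k_1,n-k_1+1)$. One of these finitely many schedules must work for every accuracy.

#### Step 2 - One Obstruction for All Widths

When $r\ge3$, different branches of a protocol may use different schedules. We need a single family of classes that obstructs all of them. Fix a test manifold $Z$. Let $\mathfrak a_b\subseteq H^*(Z)$ be the ideal generated by all classes of the form $\delta_b$, and let $\mathfrak a_0=H^*(Z)$.

**Lemma 6.** If $B=2^\sigma-1>b\ge1$ and $N\ge1$, then $\mathfrak a_B^G\subseteq\mathfrak a_b^N$ for some integer $G\le Nb/(B-b)+\alpha(b)$.

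*Proof.* Let $z=(z_1,\dots,z_\sigma)$. Moore's determinant identity [10] states that
$$\Delta:=\delta_B(z)=\prod_{v\in\mathbb F_2^\sigma\setminus\{0\}}v\cdot z.$$
First regard the $z_i$ as indeterminates. Apply Lagrange interpolation at the $B+1$ nodes $v\cdot z$. Every denominator equals $\Delta$. So, for every polynomial $P(X)$ of degree at most $B$,
$$\sum_{v\in\mathbb F_2^\sigma}P(v\cdot z)=\Delta\cdot[X^B]P.\tag{A.4}$$
For $P=1,X,\dots,X^B$, these are polynomial identities in $z$. Thus (A.4) also holds when the $z_i$ and the coefficients of $P$ lie in $H^*(Z)$.

Let $h$ be a power of two with $h>c\ge0$, and suppose $Lh\le B$. Take generators $d_1,\dots,d_L$ of $\mathfrak a_c$ of the form $\delta_c$, with $d_j=1$ if $c=0$. Adjoin $X$ to the arguments of $d_j$ to obtain $P_j(X)=\delta_{c+h}(X,\dots)$. By (A.2), $P_j$ has degree at most $h$, and its coefficient of $X^h$ is $d_j$. Moreover, $P_j(v\cdot z)\in\mathfrak a_{c+h}$ for degree-one classes $z_i$. Applying (A.4) to $X^{B-Lh}P_1\cdots P_L$ shows that
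$$\mathfrak a_B\,\mathfrak a_c^L\subseteq\mathfrak a_{c+h}^L.$$
So $\lceil N/\lfloor B/h\rfloor\rceil$ factors of $\mathfrak a_B$ carry $\mathfrak a_c^N$ into $\mathfrak a_{c+h}^N$. Start at $c=0$ and add the terms $h_p$ of the binary expansion of $b$ in increasing order. The total number of factors used is at most $\sum_p\big(Nh_p/(B-b)+1\big)$. ∎

#### Step 3 - Adaptively Chosen Batch Sizes

Fix $r\ge3$ and let $n$ be large. Suppose that $r$-round protocols with at most $n$ measurements achieve every accuracy on $[0,1]^m$. We show that $m\le(\frac12+o(1))(n/r)^r$, which completes the proof of Theorem 2.

Choose $B=2^\sigma-1$ in $[n^{5/4},3n^{5/4}]$, and let $Z$ be any $m$-test manifold. For compact $K\subseteq Z$, let $\rho(K)$ be the least $G\ge0$ such that $\mathfrak a_B^G$ vanishes on some open neighbourhood of $K$ in $Z$.

Relative cup products give $\rho(K\cup K')\le\rho(K)+\rho(K')$. For disjoint compact sets the sum can be replaced by the maximum, since their neighbourhoods can be chosen disjoint. It follows that, for continuous $\lambda:K\to\mathbb R^q$,
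$$\rho(K)\le(q+1)\max_y\rho\big(K\cap\lambda^{-1}(y)\big).\tag{A.5}$$
Indeed, let $O_y$ be a neighbourhood that witnesses the value of $\rho$ on the fibre over $y$. As in the proof of Proposition 1, $K$ is covered by $q+1$ finite families of disjoint compact sets, each set lying in some $O_y$.

Suppose that a two-round protocol with at most $\nu\le n$ measurements is $\varepsilon_Z$-accurate on $K$. After padding its second batch, Proposition 1 gives an $(N,k)$-mixture with $N+k=\nu+2$. Let $b=b(k)$. By (A.3), $b\le n+1$ and $Nb\le\nu^2/8+O(n\log n)$. By Lemma 4, $\mathfrak a_b^N$ vanishes near $K$. Lemma 6 then gives
$$B\rho(K)\le\frac{B}{B-b}\,Nb+B\,\alpha(b)\le\frac{\nu^2}8+O(n^{7/4}).$$

Now take an $r$-round protocol that is $\varepsilon_Z$-accurate on $Z$, and apply (A.5) to its first $r-2$ rounds. We obtain
$$B\rho(Z)\le\max_{k_1+\dots+k_{r-2}+\nu\le n}\Big(\frac{\nu^2}8+O(n^{7/4})\Big)\prod_{t\le r-2}(k_t+1)\le\Lambda,$$
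where
$$\Lambda=\tfrac12(n/r)^r+C_r\,n^{r-1/4}.$$
The last step uses the inequality of means for the $r$ numbers $k_1+1,\dots,k_{r-2}+1,\nu/2,\nu/2$. The constant $C_r$ depends only on $r$.

Put $G=\lfloor\Lambda/B\rfloor+1$. If $m\ge B(\sqrt G+3\sqrt B)^2$, then Lemma 5 supplies an $m$-test manifold with $\mathfrak a_B^G\ne0$. This contradicts $B\rho(Z)\le\Lambda$. Since $r\ge3$, we have $B=o(G)$, and hence
$$m<B(\sqrt G+3\sqrt B)^2=(\tfrac12+o(1))(n/r)^r.\qquad∎$$

#### Step 4 - Transfer to Manifolds

*Proof of Corollary 1.* Take an embedding $\phi:[0,1]^m\to\mathcal M$. Extend $\phi$ continuously to $\mathbb R^m$, and extend its inverse to a continuous map $\phi'$ from the ambient space to $\mathbb R^m$. The map $\phi'$ is uniformly continuous near $\mathcal M$. So arbitrarily accurate mixtures $(E_j,D_j)$ on $\mathcal M$ give arbitrarily accurate mixtures $(E_j\circ\phi,\ \phi'\circ D_j)$ on the cube. Thus $m\le M(N,k)$. Theorem 1 first gives $N\ge m/k\to\infty$, and then $N\ge(2-o(1))m/k$.

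For the upper bound, we use Ostrand's theorem [11]: a compact metric space of covering dimension $m$ is covered by $m+1$ finite families of pairwise disjoint closed sets of diameter less than $\varepsilon$. Divide these families into groups of at most $g=\lceil k/2\rceil$.

For each group, measure the distances to the unions of all but one of its families. For each family in the group, also measure a continuous function that takes distinct constant values on its members. On the set covered by the group, these at most $2g-1\le k$ values identify a member containing $x$. Proposition 1, with $r=1$, turns them into one autoencoder. Hence $\lceil(m+1)/g\rceil$ experts suffice. ∎

### A.4. Proof of Theorem 3

Theorem 1 gives $M(N,1)=N$. By Proposition 1, achieving every accuracy on a $d$-dimensional ball therefore takes at least $\lceil\log_2d\rceil+1$ continuous measurements. Lemma 2 attains this count on $\mathbb R^d$ with analytic measurements. This proves the first row of the table.

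Lemma 2 also gives the analytic version of Theorem 2. For the convex version, add $|x|^2$ to the first batch. Replace every other measurement $f$ of the smooth protocol by $f+C|x|^2$, which is convex for large $C$. This costs one extra measurement.

**Homogeneous measurements.** The $m$ coordinates suffice. Suppose that fewer than $m$ measurements are made at $x=0$. They are odd and continuous, so by the Borsuk–Ulam theorem they vanish together at some unit vector. The whole line through that vector then produces the same observations, and no finite accuracy is possible.

**Lower bounds for the two middle rows.** Fix a $1$-accurate protocol on $\mathbb R^m$, with first measurement $\lambda$. It suffices to show that its remaining measurements yield protocols of every accuracy on an $(m-1)$-dimensional ball. This is clear by scaling if $\lambda$ is constant, so assume that it is not.

If $\lambda$ is convex, it has a non-zero subgradient $v$ at some point. Then $\lambda(z+cv)\to\infty$ as $c\to\infty$, for every $z$. Let $y$ exceed the maximum of $\lambda$ on the ball of radius $R$ in $v^\perp$. For each $z$ in this ball, $\lambda(z+cv)-y$ has a unique positive zero $c(z)$ and changes sign there. Hence $c(z)$ is continuous. Run the remaining measurements on $z+c(z)v$ and project the output onto $v^\perp$. This recovers $z$ to within $1$. After rescaling, the accuracy on the unit ball is $1/R$, and $R$ is arbitrary.

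If $\lambda$ is positively homogeneous, choose a unit vector $v$ with $\lambda(v)\ne0$. On a small closed ball in $v^\perp$, define $\phi(z)=(v+z)/|\lambda(v+z)|$. The first observation at $R\phi(z)$ does not depend on $z$. So the remaining measurements recover $\phi(z)$ to within $1/R$. The map $x\mapsto x/\langle x,v\rangle-v$ inverts $\phi$ and is uniformly continuous near its image. Thus $z$ is recovered to any accuracy as $R\to\infty$.

**Upper bounds for the two middle rows.** Write $x=(u,w)\in\mathbb R^{m-1}\times\mathbb R$ and $\tilde u=(\sinh u_l)_l$. Both $u$ and $|u|^2$ are Lipschitz functions of $\tilde u$. By Lemma 2, applied to $\tilde u$, they can be recovered to any accuracy from $\lceil\log_2(m-1)\rceil+1$ adaptive measurements $f(u)$, with each $f$ smooth and bounded. We spend one initial measurement in order to simulate these within the required class.

In the convex case, first measure $\lambda(x)=|u|^2-w$ and call the answer $y$. Given $f$ and $p\in\mathbb R^{m-1}$, put
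$$C_p=2\sup|f|+|\nabla f(p)|+\max_{|u-p|\le1}\|\nabla^2f(u)\|.$$
Then $f(p)+\nabla f(p)\cdot(u-p)-C_p|u-p|^2\le f(u)$ for all $u$. The function
$$L_p(x)=f(p)+\nabla f(p)\cdot(u-p)-2C_p\big(|u-p|^2-\lambda(x)+y\big)$$
is affine in $x$ and satisfies
$$L_p(x)\le f(u)-C_p\big(|u-p|^2-2(\lambda(x)-y)\big).$$
For fixed $x$, the right side is at most $f(u)$ outside a bounded set of $p$, and $C_p$ is bounded on that set. So $\sup_pL_p$ is a finite convex function. On $\{\lambda=y\}$ it equals $f(u)$, the supremum being attained at $p=u$. We can therefore simulate every required measurement, and $w=|u|^2-y$.

In the positively homogeneous case, first measure $\lambda(x)=|x|-w$ and call the answer $y$. If $y=0$, then $u=0$, and measuring $w$ finishes the task. If $y>0$, then $w=(|u|^2-y^2)/(2y)$. We simulate $f(u)$ by
$$x\longmapsto\frac{\lambda(x)}y\,f\Big(\frac{y\,u}{\lambda(x)}\Big),$$
extended by zero on $\{\lambda=0\}$. This function is positively homogeneous, is continuous because $f$ is bounded, and equals $f(u)$ on $\{\lambda=y\}$. Since $y$ is already known, the accuracy for $|u|^2$ can be chosen small enough to recover $w$.

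Both protocols take at most $\lceil\log_2(m-1)\rceil+2$ measurements. ∎

## Appendix B. Algorithm

**Algorithm 1 (Batched recovery).** The notation is that of Lemmas 1 and 2. The input is a schedule with $m=N\lceil k_r/2\rceil$ and a mesh size $\eta$. The unknown vector is $x=(u,w)$.

1. Set $J=\{0,\dots,m-1\}$.
2. In each round $t<r$, split $J$ into $k_t+1$ equal parts. Measure the average of $\tau_a(u)$ over each of the first $k_t$ parts. Replace $J$ by a part with average at least $\theta$, or by the last part if none is observed.
3. In round $r$, measure $\ell_a(x)$ for all $a\in J$, and $\tau_a(u)$ for all but one $a\in J$.
4. Choose $a\in J$ with $\tau_a(u)\ge\theta$, taking the omitted index if none is observed.
5. From $\ell_a(x)$, read off $w$ and the piece of $F_a$ containing $u$. Output $(\hat u,w)$, where $\hat u$ is any point of that piece.
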